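# MULTI-OBJECTIVE INTEGER PROGRAMMING WITH BOUNDED INTEGER OBJECTIVES: A SHORT CORRECTNESS PROOF OF THE RECURSIVE ε-CONSTRAINT METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper we give a short proof that the recursive method of Özlen and Azizoğlu generates exactly the nondominated vectors of a Multi-Objective Integer Programming (MOIP) problem with $k\ge2$ objectives. We assume, as the method requires, that the objectives are integer valued, that the first is bounded below, and that the others are bounded. The proof consists of one observation: a nondominated vector is returned by the last integer program for which it is feasible. It needs neither efficiency ranges nor the efficient sets of problems with fewer objectives. We first explain the idea for two and three objectives and then prove the general result. We also recover the efficiency range of the last objective and the bounds on the number of integer programs solved. A tri-objective assignment instance illustrates the argument.

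**Keywords:** Multiple objective programming, Integer programming, ε-constraint method

## 1. Introduction

Decisions in scheduling, logistics and location are often discrete and are judged by several criteria. A basic task in Multi-Objective Integer Programming (MOIP) is therefore to list the nondominated vectors, with one efficient solution for each. Many exact methods do so by solving a sequence of single-objective models with changing bounds on the objectives. The main point to be proved about such a method is that it overlooks no vector.

Chalmet et al. (1986) combine a weighted objective with such bounds, mainly for two objectives. Laumanns et al. (2006) give an adaptive ε-constraint method for any number of objectives. Özlen and Azizoğlu (2009) propose the recursive method studied here, and their main result, Lemma 4.4, states that it generates all nondominated vectors. (We use the numbering of their manuscript.) Ozlen et al. (2014) accelerate the method by reusing solved subproblems, and Pettersson and Ozlen (2020) parallelize it.

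The proofs of this result that we know all work through problems with fewer objectives. Özlen and Azizoğlu (2009) show that a nondominated vector with the largest last coordinate stays nondominated when that coordinate is dropped. This projection principle also underlies the nadir point method of Ehrgott and Tenfelde-Podehl (2003). They then argue that the weights rank all the objectives hierarchically, so that the recursive call yields the efficient set of the first $k-1$ objectives and hence the efficiency range of the last. Ozlen et al. (2014, Lemma 1) summarize this argument in lexicographic form. Pettersson and Ozlen (2020, Theorem 1 of the arXiv version) prove a variant by a case analysis on partially lexicographic problems. To complete any of these arguments, one must establish by induction on the number of objectives what each recursive call returns, including how it breaks ties.

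In this study we avoid describing what a recursive call returns. We fix one nondominated vector and examine the last model for which it is feasible. Under the assumptions stated in the abstract, this proves the theorem in a few lines. The projection principle and the induction disappear, and the only priority required of the weights is that of the first objective. The efficiency range, formerly the main step of the proof, becomes a corollary.

The method, its weights and the form of its iteration bounds are due to Özlen and Azizoğlu (2009). Our Lemma 3.1 is standard, and the argument for two objectives is folklore. The view that a nondominated vector must stay in the region to be searched until it is found is familiar from Dächert and Klamroth (2015) and Klamroth et al. (2015). Our contribution is the direct argument for the whole recursion.

Section 2 explains the idea for two and three objectives. Section 3, which can be read on its own, contains the general statements and their proofs. Section 4 gives an example, and Section 5 concludes.

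## 2. Bi-Objective and Tri-Objective Integer Programming Problems

With two objectives, the method minimizes $f_1$ subject to $f_2\le l_2$ and breaks ties by $f_2$. After obtaining a vector $y$, it sets $l_2=y_2-1$ and repeats. Fix a nondominated vector $z$, and let $y$ be the outcome of the last iteration with $z_2\le l_2$. Then $y_1\le z_1$, because $z$ was a candidate. Also $y_2\le z_2$, because otherwise the next bound would still allow $z$. Hence $y=z$.

With three objectives, an outer loop lowers a bound $l_3$, and $l_2$ is reset each time it does so. The vector $z$ can now become infeasible and feasible again many times. However, only its last appearance matters. If the outcome $y$ of that model had $y_2>z_2$, the inner loop would allow $z$ once more. If it had $y_3>z_3$, the outer loop would. We now make this precise for any number of objectives.

## 3. *K*-Objective (Multi-Objective) Integer Programming (MOIP) Problem

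For $k\ge2$, consider the problem

$$\text{(MOIP)}\qquad \text{Min } f(x)=(f_1(x),\dots,f_k(x))\quad\text{s.t. } x\in X .$$

Throughout, $X$ is nonempty, every $f_i$ is integer valued on $X$, and $f_1$ is bounded below. For $i=2,\dots,k$ we are given integers with

$$f_i^{GLB}\le f_i(x)\le f_i^{GUB}\qquad\text{for all }x\in X .$$

These assumptions cover the setting of Özlen and Azizoğlu (2009). Their objectives are linear with integer coefficients, their procedure begins by computing these general bounds, and their first model has an optimum only if $f_1$ is bounded below.

A vector $z\in f(X)$ is *nondominated* if no other $y\in f(X)$ satisfies $y\le z$ in every coordinate. A solution is *efficient* if its vector is nondominated. Let $N$ be the set of nondominated vectors. As in the original procedure, solutions with the same vector are not distinguished.

Put $R_i=f_i^{GUB}-f_i^{GLB}$, and define the weights by $w_1=1$ and $w_i=w_{i-1}/(R_i+1)$ for $i\ge2$. Since $w_iR_i=w_{i-1}-w_i$,

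$$\sum_{i=2}^k w_iR_i=1-w_k<1. \tag{1}$$

Every *model* solved in the recursion has the form

$$\text{IP}(l_2,\dots,l_k)\qquad \text{Min } \sum_{i=1}^k w_if_i(x)\quad\text{s.t. } f_i(x)\le l_i\ \ (i=2,\dots,k),\quad x\in X .$$

A feasible model has an optimum, since $f_1$ is integer valued and bounded below and the other objectives take finitely many values. We say that the model *admits* $z\in f(X)$ if $z_i\le l_i$ for $i=2,\dots,k$.

**Lemma 3.1.** The vector $y$ of any optimal solution of a model is nondominated, and $y_1\le z_1$ for every $z$ that the model admits.

**Proof.** A vector dominating $y$ would also be admitted and, the weights being positive, would have a smaller objective value. So $y\in N$. If $z$ is admitted, optimality and (1) give
$$y_1-z_1\le\sum_{i=2}^k w_i(z_i-y_i)\le\sum_{i=2}^k w_iR_i<1,$$
and $y_1-z_1$ is an integer. ■

We next state Procedure 4.1 of Özlen and Azizoğlu (2009) with its recursion written out. The model above is the one displayed in the proof of their Lemma 4.2.

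**Procedure 3.1. The Recursive ε-Constraint Method**

The procedure is one call to Level $k$. Each call has its own sets $E$ and $M$.

*Level 1.* Solve $\text{IP}(l_2,\dots,l_k)$. Return $\{f(x^*)\}$ for any optimal $x^*$, or $\emptyset$ if the model is infeasible.

*Level $q$, for $2\le q\le k$, with $l_{q+1},\dots,l_k$ fixed.*

- **Step 0.** Let $E=\emptyset$ and $l_q=f_q^{GUB}$.
- **Step 1.** Call Level $q-1$, and let $M$ be its output. If $M=\emptyset$, return $E$.
- **Step 2.** Let $E=E\cup M$ and $l_q=\max\{y_q: y\in M\}-1$. Go to Step 1.

We call one execution of Step 1 at Level $q$ a *$q$-pass*. Its set $M$ collects the vectors returned by the models solved during the pass. The following is the main result.

**Theorem 3.1.** Under the assumptions above, Procedure 3.1 terminates and returns $N$. Each $z\in N$ is returned by the last model that admits it.

**Proof.** Step 2 lowers the integer $l_q$, and a pass with $l_q<f_q^{GLB}$ finds nothing. So each of the nested loops is finite. By Lemma 3.1, only vectors of $N$ are returned.

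Let $z\in N$. The first model admits $z$, so there is a last model that admits $z$. Let $y$ be the vector it returns. By Lemma 3.1, $y_1\le z_1$.

Suppose that $y_q>z_q$ for some $q\ge2$. The current $q$-pass ends with $y\in M$, so Step 2 starts another $q$-pass with $l_q\ge y_q-1\ge z_q$. In the first model of that pass, $l_{q+1},\dots,l_k$ are unchanged and $l_2,\dots,l_{q-1}$ are reset to their general upper bounds. This later model admits $z$, a contradiction.

Hence $y\le z$, and since $z$ is nondominated, $y=z$. ■

This completes the proof of correctness. The rest of the section recovers the accompanying results of Özlen and Azizoğlu (2009), beginning with the efficiency range in their Lemmas 4.2 and 4.3.

**Corollary 3.1.** Let $l$ be an integer with $f_k(x)\le l$ for some $x\in X$, and let $M$ be the output of Level $k-1$ for $l_k=l$. Then
$$\max\{y_k:y\in M\}=\max\{z_k: z\in N,\ z_k\le l\}.$$

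**Proof.** Add the constraint $f_k(x)\le l$ to $X$. The nondominated vectors of the new problem are the $z\in N$ with $z_k\le l$, and $M$ is the output of its first $k$-pass. By Theorem 3.1, the procedure returns exactly these vectors. Those outside $M$ come from later $k$-passes, in which $l_k<\max\{y_k:y\in M\}$. ■

We now count the models, leaving aside the computation of the general bounds. The set $N$ is finite by Theorem 3.1. Let $p=|N|$, and let $v_q$ be the number of distinct values of $z_q$ over $z\in N$.

**Theorem 3.2.** Under the same assumptions, Procedure 3.1 solves at most
$$\min\Big\{\binom{p+k-1}{k-1},\ \prod_{q=2}^k(v_q+1)\Big\}$$
models, and the number of feasible ones is at most
$$\min\Big\{\binom{p+k-2}{k-1},\ \prod_{q=2}^k v_q\Big\}.$$

**Proof.** For each model and each $q\ge2$, put
$$A_q=\{z\in N: z_i\le l_i\text{ for } i=q,\dots,k\},\qquad a_q=\max\{z_q:z\in A_q\},$$
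where $\max\emptyset=-\infty$.

Take two models of the run, and let $q$ be the largest level at which they lie in different passes. They share $l_{q+1},\dots,l_k$. The earlier of the two $q$-passes finds a vector $y$ of its own set $A_q$, and the later one has $l_q<y_q$. So both $|A_q|$ and $a_q$ are strictly smaller for the later model.

A model is therefore determined by $(|A_2|,\dots,|A_k|)$, which is a nondecreasing sequence in $\{0,\dots,p\}$. It is also determined by $(a_2,\dots,a_k)$, where $a_q$ has at most $v_q+1$ possible values. Counting these sequences gives the first bound. In a feasible model, every $A_q$ contains the optimal vector. This excludes the values $0$ and $-\infty$ and gives the second bound. ■

Since $v_q$ is at most the number of integers in the efficiency range of $f_q$, the second bound contains both iteration bounds of Özlen and Azizoğlu (2009). Their bounds must be read as counting feasible models, because already for $k=2$ the procedure solves $p+1$ models in all.

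**Remark 3.1.** The proofs use the objective of the model only through Lemma 3.1. They therefore hold for $w_1=1$ and any positive $w_2,\dots,w_k$ with $\sum_{i\ge2}w_iR_i<1$, such as the common weight $1/(1+R_2+\dots+R_k)$. They also hold for lexicographic minimization, as used by Ozlen et al. (2014).

**Remark 3.2.** Özlen and Azizoğlu (2009) also describe a $k$-pass as minimizing the $k-1$ objectives $f_i+w_kf_k$, $i<k$, subject to $f_k\le l_k$. The same argument applies if $M$ is taken to be the image under $f$ of the whole efficient set of that problem. Then $M\subseteq N$ because $w_k>0$. Given $z\in N$, consider the last pass with $z_k\le l_k$. Some $y\in M$ satisfies $y_i+w_ky_k\le z_i+w_kz_k$ for all $i<k$, and so $y_i\le z_i$ because $w_kR_k<1$. Also $y_k\le z_k$, since the pass is the last such pass. Hence $y=z$.

## 4. An Example Problem

We illustrate the proof on the $5\times5$ tri-objective assignment instance of Özlen and Azizoğlu (2009), using the run and the model numbers that they report. Table 4.1 follows the nondominated vector $z=(180,183,229)$.

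**Table 4.1** The models that admit $z=(180,183,229)$

| $l_3$ | Models admitting $z$ | Vector returned by the last of them | Next $l_3$ |
|---|---|---|---|
| 451 | 1, 2, 3 | (125, 131, 342) | 366 |
| 366 | 6, 7, 8 | (125, 131, 342) | 341 |
| 341 | 10, 11, 12 | (180, 183, 229) | 327 |
| 327 | 15, 16, 17 | (180, 183, 229) | 323 |
| 323 | 20, 21, 22 | (180, 183, 229) | 319 |
| 319 | 25, 26, 27 | (180, 183, 229) | 313 |
| 313 | 29, 30 | (180, 183, 229) | 228 |

Model 2 returns $(96,186,204)$. Since $186>183$, the next 2-pass admits $z$ again, in model 3. Model 3 returns $(125,131,342)$. Since $342>229$, the next 3-pass admits $z$ again, in model 6. The last model to admit $z$ is model 30, and it returns $z$, as Theorem 3.1 requires.

The run finds $p=15$ vectors with 56 models, of which 40 are feasible. The binomial bounds of Theorem 3.2 are 136 and 120, respectively.

## 5. Conclusions

In this study we prove the correctness of the recursive ε-constraint method for integer-valued objectives, the first bounded below and the others bounded. A model that admits a nondominated vector and returns a different one is always followed by another model that admits it. Since the run is finite, the vector is found. The efficiency range follows from this theorem, and the iteration bounds follow by labelling the models.

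We do not change the method or reduce its running time, and other methods have better worst-case counts, such as the linear bound of Dächert and Klamroth (2015) for three objectives. Future work may examine whether the same argument shortens the proofs for the parallel variants, in which several threads update the bounds.

## References

Chalmet, L.G., L. Lemonidis, D.J. Elzinga. 1986. An algorithm for the bi-criterion integer programming problem. *Eur. J. Oper. Res.* **25** 292-300.

Dächert, K., K. Klamroth. 2015. A linear bound on the number of scalarizations needed to solve discrete tricriteria optimization problems. *J. Glob. Opt.* **61** 643-676. arXiv:1305.5266.

Ehrgott, M., D. Tenfelde-Podehl. 2003. Computation of ideal and Nadir values and implications for their use in MCDM methods. *Eur. J. Oper. Res.* **151** 119-139.

Klamroth, K., R. Lacour, D. Vanderpooten. 2015. On the representation of the search region in multi-objective optimization. *Eur. J. Oper. Res.* **245** 767-778. arXiv:1502.06111.

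Laumanns, M., L. Thiele, E. Zitzler. 2006. An efficient, adaptive parameter variation scheme for metaheuristics based on the epsilon-constraint method. *Eur. J. Oper. Res.* **169** 932-942.

Özlen, M., M. Azizoğlu. 2009. Multi-objective integer programming: A general approach for generating all non-dominated solutions. *Eur. J. Oper. Res.* **199** 25-35. (The manuscript title ends "all efficient solutions".)

Ozlen, M., B.A. Burton, C.A.G. MacRae. 2014. Multi-objective integer programming: An improved recursive algorithm. *J. Optim. Theory Appl.* **160** 470-482. arXiv:1104.5324.

Pettersson, W., M. Ozlen. 2020. Multiobjective integer programming: Synergistic parallel approaches. *INFORMS J. Comput.* **32** 461-472. arXiv:1705.03112.
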